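# Universal Differentially Private Synthesis of Stationary Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

For each fixed $\epsilon>0$, we construct one sequence of pure $\epsilon$-differentially private point synthesizers that works for every stationary point process of finite intensity observed on a growing window. Take any non-random family of Lipschitz statistics whose size is subexponential in the volume of the window. The expected largest discrepancy between their values on the synthetic and original patterns is negligible compared with the volume. The synthesizer knows neither the process nor the statistics, which may be nonlinear and of unbounded range. No mixing or ergodicity is assumed. It follows that the synthetic pattern reproduces the law of the process in an Ornstein-type matching distance. In Euclidean space, with stationarity meaning invariance under integer translations, we show that the guarantee is impossible for Poisson and Cox synthesizers, for exponentially large families, and for vanishing privacy budgets. The result is asymptotic and does not give a practical algorithm.

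## 1 Introduction

Records of where events occur can identify the people involved. Differential privacy (DP) limits what a release reveals about any one record (Dwork & Roth, 2014). A private synthetic dataset is an attractive form of release, because it can be used for analyses that the curator did not anticipate. For a spatial point pattern, these analyses concern clustering, inhibition and long-range order as well as the intensity.

Model-based synthesis of point patterns was studied by Quick et al. (2015) and Walder et al. (2020) in terms of disclosure risk. Kim & Lim (2025) gave DP conditions for Poisson and Cox point synthesizers, using the $\alpha$-neighborhood of Fang & Chang (2014). They assessed by simulation how well the K-function is retained. Their work leads to the question studied here: how much of the dependence structure of a point pattern can any private synthesizer retain?

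The existing theory of synthetic data addresses other questions. One line of work preserves averages over records, either for a specified family of queries (Blum et al., 2013) or for all Lipschitz or smooth functions of one record (He et al., 2023; Boedihardjo et al., 2024; Ding et al., 2026; Zare Moayedi et al., 2026). At a fixed budget, the resulting Wasserstein bounds allow displacements of the order of the spacing between points, which is the scale at which points interact. Another line imitates independent samples from a parametric or finite model (Awan & Cai, 2020; Cheu & Nayak, 2024). Private release of finitely many pair counts on the line is treated in arXiv:2612.07972. We know of no earlier guarantee for general nonlinear statistics of one dependent realization.

Two natural strategies fail. Keeping the synthetic pattern close to the original, point by point, is in general incompatible with privacy (Appendix D). Learning the process and then simulating it is not available either. Even without privacy, no estimator learns every stationary ergodic process in Ornstein's distance (Ornstein & Weiss, 1990).

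We show that universal private synthesis is nevertheless possible. Our main result, Theorem 3.4, gives a pure DP synthesizer that asymptotically preserves any subexponential family of Lipschitz statistics, for any stationary process of finite intensity. It applies in Euclidean space, on periodic linear networks, and on arbitrary finite networks observed over time. Theorem 3.6 shows that, in Euclidean space, the size of the family and the privacy budget cannot be improved in order, and that Poisson and Cox synthesizers cannot achieve the guarantee.

The closest mathematical precursor is Austin's (2018) proof of the weak Pinsker property. He showed that a law of small total correlation becomes concentrated after conditioning on a small amount of information. Lemmas A.1 and A.2 are versions of his arguments. His conditioning variable has no privacy guarantee and depends on the law. Our new steps are a private substitute for that variable (Theorem 3.2) and a way to combine such substitutes across scales without knowing the process. We also use the exponential mechanism (McSherry & Talwar, 2007). Resampling conditionally on summaries is an established idea in synthetic data; see the account in Awan & Cai (2020). Non-private simulation of an unknown source from a training sequence was studied by Merhav & Weinberger (2004).

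## 2 Preliminaries

### 2.1 Differential privacy

A *pattern* is a finite multiset of points in a Polish metric space $\mathbb S$. We write $|x|$ for its number of points, and $\|x-y\|$ for the least number of insertions and deletions that turn $x$ into $y$. A *point synthesizer* is a randomized mechanism from patterns to patterns.

**Definition 2.1.** A mechanism $\mathcal M$ is *$\epsilon$-DP* if, for all patterns $D,D'$ and events $A$,
$$P(\mathcal M(D)\in A)\le e^{\epsilon\|D-D'\|}P(\mathcal M(D')\in A).$$
It is *$(\epsilon,\delta)$-DP under the $\alpha$-neighborhood* if $P(\mathcal M(D)\in A)\le e^\epsilon P(\mathcal M(D')\in A)+\delta$ whenever $D'$ is obtained by moving one point of $D$ a distance at most $\alpha$.

An $\epsilon$-DP mechanism is $(2\epsilon,0)$-DP under every $\alpha$-neighborhood. Our construction satisfies the stronger notion, and our lower bounds apply to the weaker one.

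### 2.2 Spatial point process

Let $\mathbb Z^d$ act on $\mathbb S$ by isometries $u\mapsto u+z$. Assume that the translates $S_1+z$ of a totally bounded Borel set $S_1$ partition $\mathbb S$. We call them *cells*. The basic example is $\mathbb S=\mathbb R^d$ with $S_1=[0,1)^d$. The window of side $n$ is
$$S_n=\bigcup_{z\in\{0,\dots,n-1\}^d}(S_1+z).$$
The number of points of $x$ in the cell $S_1+z$ is denoted by $|x|_z$.

A point process $\mathbf X$ is *stationary* if its law is invariant under $\mathbb Z^d$. In $\mathbb R^d$ this includes all processes that are stationary in the usual sense. Its intensity is $\lambda=\mathrm E|\mathbf X|_0$. The original dataset $D_n$ is the restriction of $\mathbf X$ to $S_n$.

### 2.3 Entropy

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, $\mathcal L(U)$ for the law of $U$, and $\nu(f)$ for the mean of $f$ under $\nu$. For a finite-valued array $U=(U_1,\dots,U_m)$, the total correlation and dual total correlation are the nonnegative quantities
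$$\mathrm{TC}(U)=\sum_iH(U_i)-H(U),\qquad \mathrm{DTC}(U)=H(U)-\sum_iH(U_i\mid U_{-i}).$$

If the $U_i$ share an alphabet, their *average marginal* is $\bar{\mathcal L}(U)=m^{-1}\sum_i\mathcal L(U_i)$. We put
$$\Delta(U)=mH(\bar{\mathcal L}(U))-H(U)=\min_\pi\mathrm{KL}(\mathcal L(U)\,\|\,\pi^{\otimes m}).\tag{1}$$
By the second expression, $\Delta$ does not increase when one channel is applied independently to every coordinate.

We also use the Donsker–Varadhan inequality in the following form. For finite-valued $(C,U)$ and any real function $g$,
$$\mathrm E\,g(C,U)\le I(C;U)+\mathrm E\log\sum_cP(C=c)\,e^{g(c,U)}.\tag{2}$$

## 3 Methodology

We first define the measure of utility, then construct the synthesizer, and finally state its limits. The proofs are in Appendices A–D.

### 3.1 Evaluation

The cost of a partial matching between two patterns is the sum of the distances between matched points plus the number of unmatched points. The *matching distance* $\rho(x,y)$ is the least such cost. It is a metric, and $\rho(x,y)\le\|x-y\|$.

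**Definition 3.1.** A real function $F$ of patterns is a *Lipschitz statistic* if $|F(x)-F(y)|\le\rho(x,y)$. For a nonempty finite family $\mathcal F$ of Lipschitz statistics, the error of a synthesizer $\mathcal M$ is
$$\mathrm{Err}_n(\mathcal M,\mathcal F)=n^{-d}\,\mathrm E\max_{F\in\mathcal F}\big|F(\mathcal M(D_n))-F(D_n)\big|.$$

Thus $F$ changes by at most one when a point is inserted, and by at most the distance traveled when a point is moved. The error compares the synthetic pattern with the very realization from which it was generated.

### 3.2 Private summary of a block

Fix nested finite Borel partitions $\Pi_1,\Pi_2,\dots$ of $S_1$ such that the atoms of $\Pi_\ell$ have diameter at most $2^{-\ell}$. Choose a representative point in each atom, and extend both choices periodically.

The map $q_\ell$ moves each point to the representative of its atom and then caps the count in each atom at $\ell$. It leaves at most $Q_\ell=\ell|\Pi_\ell|$ points per cell. We have $q_\ell q_{\ell'}=q_\ell$ for $\ell\le\ell'$, and $\|q_\ell x-q_\ell y\|\le\|x-y\|$. Moreover,
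$$\rho(x,q_\ell x)\le\sum_zg_\ell(|x|_z),\qquad g_\ell(j)=j\big(2^{-\ell}+\mathbf 1\{j>\ell\}\big).\tag{3}$$

Consider a block $S_k$ with $v=k^d$ cells. Let $\mathcal A_\ell$ be the finite set of patterns $q_\ell x$ on this block. For a law $\mu$ on $\mathcal A_\ell$ and a divisor $b$ of $k$, let $\mathrm{TC}_b(\mu)$ be the total correlation between the sub-blocks of side $b$. A function $f$ has *sensitivity one* if $|f(x)-f(y)|\le\|x-y\|$.

**Theorem 3.2 (Private summary).** *Let $\mu$ be a law on $\mathcal A_\ell$, let $b$ divide $k$, and let $0<r<1$ and $t,\epsilon'>0$. There are finitely many laws $\nu_j$ on $\mathcal A_\ell$ and an $\epsilon'$-DP mechanism $W(j\mid x)$ on $\mathcal A_\ell$ with the following property. For every finitely supported law $p$ on functions of sensitivity one, the score*
$$s_p(x,j)=\frac1t\log\Big(1+\sum_fp(f)\,e^{t(f(x)-\nu_j(f))}\Big)$$
*satisfies*
$$\sum_{x,j}\mu(x)W(j\mid x)\,s_p(x,j)\le r\mu(|\cdot|)+\frac{tQ_\ell^2b^dv}{4}+\frac{\log2}{t}+\frac{4\,\mathrm{TC}_b(\mu)}{r\epsilon'}.\tag{4}$$

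The summary $j$ predicts $f(x)$ by $\nu_j(f)$. The essential point is that $W$ does not depend on $p$, so the statistics need not be known.

### 3.3 Resampling point synthesizer

Drawing blocks independently from their empirical law would destroy long-range order, such as the common phase of a lattice. We therefore redraw each block conditionally on private summaries of the original block. The right sub-block size depends on the unknown process, so summaries at many scales are used together.

**Definition 3.3.** We may assume $\epsilon\le1$. Let $L$ be the largest positive integer such that
$$a:=(L+1)^{|\Pi_L|2^{Ld}}\le\log n.$$
If there is none, output the empty pattern. Otherwise put $k=2^L$, $v=k^d$ and $m=\lfloor n/k\rfloor^d$, so that $a=|\mathcal A_L|$. Cut $S_{k\lfloor n/k\rfloor}$ into $m$ blocks of side $k$. Let $X_1,\dots,X_m\in\mathcal A_L$ be the restrictions of $q_LD$ to these blocks, translated to $S_k$. The synthesizer $\mathcal M_n$ proceeds as follows.

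1. For $x\in\mathcal A_L$, let $N(x)=\#\{i:X_i=x\}$. Obtain $\tilde N(x)$ by adding independent Laplace noise of scale $4/\epsilon$. Define a law $\hat\mu$ by
$$\hat\mu(x)\propto\big\lceil\max(\tilde N(x),0)+\sqrt m\,\big\rceil,$$
and let $\mu_\ell$ be its image under $q_\ell$.

2. Put $r_\ell=2^{-\ell}$ and $\epsilon_1=\epsilon/4$. For $\ell=1,\dots,L$, let $b_\ell$ be the least $b\in\{1,2,4,\dots,k\}$ with $\mathrm{TC}_b(\mu_\ell)\le r_\ell^2\epsilon_\ell v$, and set
$$t_\ell=\frac{r_\ell}{Q_\ell^2b_\ell^d},\qquad\epsilon_{\ell+1}=r_\ell^2t_\ell\epsilon_\ell.$$
Let $W_\ell$ be given by Theorem 3.2 for $(\mu_\ell,b_\ell,r_\ell,t_\ell,\epsilon_\ell)$.

3. Independently for all $i$ and $\ell$, draw $Z_{i\ell}\sim W_\ell(\cdot\mid q_\ell X_i)$.

4. Independently for all $i$, draw $Y_i=y$ with probability proportional to $\hat\mu(y)\prod_\ell W_\ell(Z_{i\ell}\mid q_\ell y)$. Output the pattern $Y$ that has $Y_i$ in block $i$.

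Step 2 is well defined because $\mathrm{TC}_k=0$, and Step 4 because $\hat\mu$ has full support. Since $\hat\mu$ takes countably many values, the choice of $W_\ell$ raises no measurability issue.

**Theorem 3.4 (Universal synthesis).** *Fix $\epsilon>0$. Each $\mathcal M_n$ is $\epsilon$-DP on all inputs. For every stationary point process with $\lambda<\infty$, and every non-random sequence of families $\mathcal F_n$ of Lipschitz statistics with $\log|\mathcal F_n|=o(n^d)$,*
$$\mathrm{Err}_n(\mathcal M_n,\mathcal F_n)\longrightarrow0.$$

The families may be chosen with full knowledge of the synthesizer and of the law of $\mathbf X$. Within a family, the analyst may choose a statistic after seeing the release.

**Corollary 3.5.** *Let $\mathbf X$ be stationary with $\lambda<\infty$.*

*(i) There are couplings of $\mathcal M_n(D_n)$ with a pattern $D_n'$ distributed as $D_n$ such that $\mathrm E\,\rho(\mathcal M_n(D_n),D_n')=o(n^d)$.*

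*(ii) Suppose $\mathbb S=\mathbb R^d$, $S_1=[0,1)^d$ and $\mathrm E|\mathbf X|_0^2<\infty$. Let $r_0>0$ be such that almost surely no two points of $\mathbf X$ are exactly $r_0$ apart. Let $\Phi(x)$ count the ordered pairs of points of $x$ within distance $r_0$. Then $\mathrm E|\Phi(\mathcal M_n(D_n))-\Phi(D_n)|=o(n^d)$.*

Part (i) is convergence in the point process analogue of Ornstein's $\bar d$-distance. The count in part (ii) is the one from which the empirical K-function is formed.

### 3.4 Limits of point synthesizers

Following Kim & Lim (2025), a *Cox point synthesizer* outputs a Poisson process conditionally on a random, data-dependent intensity. Poisson point synthesizers are a special case.

**Theorem 3.6.** *Let $\mathbb S=\mathbb R^d$, $S_1=[0,1)^d$ and $\alpha>0$. All statistics below are Lipschitz.*

*(a) Let $\mathbf X$ be stationary with $\lambda>0$, and suppose its points are at least $h_0>0$ apart. There are $c>0$ and families $\mathcal F_n$ of two statistics on which every Cox point synthesizer, private or not, has error at least $c$.*

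*(b) Let $0<g\le1$, $\epsilon\ge0$ and $\delta<1$. There are a stationary process with $\lambda=1$ and families with $|\mathcal F_n|\le2^{gn^d}$ such that every sequence of synthesizers that are $(\epsilon,\delta)$-DP under the $\alpha$-neighborhood has $\liminf_n\mathrm{Err}_n>0$.*

*(c) Consider any sequence of synthesizers that are $(\epsilon_n,\delta_n)$-DP under the $\alpha$-neighborhood, where $\epsilon_n+\delta_n\to0$. There are a stationary process with $\lambda=1$ and families $\mathcal F_n$ of a single statistic for which $\limsup_n\mathrm{Err}_n>0$.*

Thus every fixed positive budget suffices for universal synthesis, while no vanishing budget does, however slowly it vanishes.

## 4 Examples

### 4.1 Euclidean patterns

Theorem 3.4 covers stationary Poisson, log-Gaussian Cox, cluster, determinantal and Gibbs processes of finite intensity, including Gibbs processes at a phase transition. It also covers stationary lattices and quasicrystals. The following statistics are Lipschitz after division by a constant that does not depend on $n$:

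- the volume covered by balls of a fixed radius around the points, which underlies the empty-space function;
- the highest scattering peak $\sup_{\omega\in B}|\sum_{u\in x}e^{i\omega\cdot u}|$ over a bounded set $B$ of frequencies;
- the distance $\rho(x,\mathcal H)$ to any nonempty set $\mathcal H$ of patterns, such as the lattices or the hard-core patterns.

### 4.2 Linear networks

A connected periodic network with finitely many segments per period, equipped with the shortest-path distance, satisfies the assumptions of Section 2.2.

An arbitrary finite connected network $\mathcal N$ observed over time is also covered. Take $\mathbb S=\mathcal N\times\mathbb R$ and let $\mathbb Z$ shift time. Only invariance under this shift is required, so the process may be spatially inhomogeneous and seasonal. Marks in a compact metric space can be included as a further factor of $\mathbb S$.

## 5 Conclusion

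At any fixed privacy budget, one synthesizer asymptotically retains any subexponential family of Lipschitz statistics of any stationary point process with finite intensity. Such a synthesizer must go beyond Poisson and Cox sampling.

The result concerns what is possible in principle. Our blocks grow extremely slowly, and the summaries are defined through a minimax problem. The convergence cannot be uniform over all stationary processes (Remark D.1). Sharp rates and practical algorithms for restricted classes remain open.

## A Lemmas

In Appendices A and B, $R$ is a random set of coordinates, independent of the array under discussion. It contains each coordinate independently with probability $1-r$. If the coordinates are parts of a pattern $x$, then $x_R$ is the pattern with the parts outside $R$ emptied.

**Lemma A.1.** *Let $U_1,\dots,U_m$ and $\Gamma$ be finite-valued, and let $\bar H\ge\sum_iH(U_i)$. Then*
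$$\bar H-\sum_i\mathrm E_R\,H(U_i\mid\Gamma,U_{R\setminus\{i\}})\le\frac{\bar H-H(U\mid\Gamma)}{r}.$$

*Proof.* Give the coordinates independent uniform labels $\tau_i\in[0,1]$, and put
$$\phi(s)=\sum_i\mathrm E_\tau H\big(U_i\mid\Gamma,U_{\{j\ne i:\,\tau_j<s\}}\big).$$
The chain rule, applied in the order of the labels, gives $\int_0^1\phi=H(U\mid\Gamma)$. The function $\bar H-\phi$ is nonnegative and nondecreasing. Hence $r(\bar H-\phi(1-r))\le\int_0^1(\bar H-\phi)$. ∎

The next lemma is a version of Austin (2018, Theorem 6.1). We replace his iterative decrement by a single minimization.

**Lemma A.2.** *Let $U=(U_1,\dots,U_m)$ take values in a finite product set. There is a finite-valued $J$ with $I(U;J)\le2\,\mathrm{DTC}(U)$ such that each $\nu_j=\mathcal L(U\mid J=j)$ satisfies*
$$\log\nu_j\big(e^{t(f-\nu_j(f))}\big)\le mB^2t^2/4$$
*for all $t>0$ and all $f$ that change by at most $B$ when one coordinate is changed.*

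*Proof.* For a law $\nu$ on the product set, let $\nu_{-i}$ be its marginal without coordinate $i$. Put
$$\Theta(\nu)=\mathrm{DTC}(\nu)-\tfrac12H(\nu)=\tfrac12H(\nu)-\sum_i\big(H(\nu)-H(\nu_{-i})\big).$$
The convex hull of the graph of $\Theta$ is compact. Hence some finite mixture $\mathcal L(U)=\sum_jp_j\nu_j$, with all $p_j>0$, minimizes $\sum_jp_j\Theta(\nu_j)$. Let $J$ be its label. Comparison with the trivial mixture gives
$$\tfrac12I(U;J)\le\mathrm{DTC}(U)-\sum_jp_j\mathrm{DTC}(\nu_j)\le\mathrm{DTC}(U).$$

Fix a component $\nu$ and a law $\nu'$ with the same support. For small $s>0$, $\nu''=(\nu-s\nu')/(1-s)$ is a law. By minimality,
$$\Theta(\nu)-s\Theta(\nu')-(1-s)\Theta(\nu'')\le0.$$
Now
$$H(\nu)-sH(\nu')-(1-s)H(\nu'')=s\,\mathrm{KL}(\nu'\|\nu)+(1-s)\mathrm{KL}(\nu''\|\nu),$$
and the last term is $O(s^2)$. The same holds for the marginals. Dividing by $s$ and letting $s\to0$, we get
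$$\mathrm{KL}(\nu'\|\nu)\le2\sum_i\big[\mathrm{KL}(\nu'\|\nu)-\mathrm{KL}(\nu'_{-i}\|\nu_{-i})\big].\tag{5}$$

We finish with Herbst's argument. Take $\nu'\propto e^{tf}\nu$ and put $\psi(t)=\log\nu(e^{t(f-\nu(f))})$. The left side of (5) is $t\psi'(t)-\psi(t)$. Each bracket is an average of divergences of a tilted one-coordinate conditional law from the untilted one. Such a divergence equals $\int_0^tu\,\mathrm{Var}_u(f)\,du$, where $\mathrm{Var}_u(f)\le B^2/4$ is the conditional variance under the tilt by $uf$. Each bracket is therefore at most $t^2B^2/8$. Thus $(\psi(t)/t)'\le mB^2/4$. Since $\psi(t)/t\to0$ as $t\to0$, the claim follows. ∎

The last lemma passes from one block to many dependent blocks.

**Lemma A.3.** *In the setting of Theorem 3.2, let $\beta$ be at least the right side of (4), and let $\pi(x,j)=\mu(x)W(j\mid x)$. To each $F:\mathcal A_\ell^m\to\mathbb R$ of sensitivity one we can assign a function $\Psi_F(j_1,\dots,j_m)$ with the following property. For every finite family $\mathcal F$ of such functions and every random array $U=((\xi_i,\zeta_i))_{i\le m}$ with $\bar{\mathcal L}(U)\le2\pi$,*
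$$\mathrm E\max_{F\in\mathcal F}|F(\xi)-\Psi_F(\zeta)|\le2m\big(\beta+r\mu(|\cdot|)\big)+\frac{\Delta(U)+\log(2|\mathcal F|)}{rt}.$$

*Proof.* Given $U$ and $R$, draw $\xi_i'\sim\nu_{\zeta_i}$ independently. Define $\Psi_F(\zeta)$ as the average of $F(\xi'_R)$ over $\xi'$ and $R$. This function does not depend on the law of $U$, and $\Psi_{-F}=-\Psi_F$.

Let $\Gamma\in\mathcal F\cup(-\mathcal F)$ maximize $F(\xi)-\Psi_F(\zeta)$, with ties broken by a fixed rule. Then $H(\Gamma)\le\log(2|\mathcal F|)$, and we must bound $\mathrm E[\Gamma(\xi)-\Gamma(\xi'_R)]$. First,
$$\mathrm E[\Gamma(\xi)-\Gamma(\xi_R)]\le r\,\mathrm E|\xi|\le2mr\mu(|\cdot|).$$

Next, pass from $\xi_R$ to $\xi_R'$ by replacing one block at a time. Put
$$C_i=(i,\Gamma,R\setminus\{i\},U_{R\setminus\{i\}}).$$
Consider the pattern that has $x$ in block $i$, has $\xi_j'$ in the blocks $j\in R$ with $j<i$, has $\xi_j$ in the blocks $j\in R$ with $j>i$, and is empty elsewhere. Let $f_{C_i}(x)$ be the value of $\Gamma$ on this pattern, averaged over the $\xi_j'$. This function is determined by $C_i$ and has sensitivity one.

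The event $\{i\in R\}$ is independent of $(C_i,U_i)$. With $\iota$ an independent uniform index, telescoping therefore gives
$$\mathrm E[\Gamma(\xi_R)-\Gamma(\xi_R')]=(1-r)\,m\,\mathrm E\big[f_{C_\iota}(\xi_\iota)-\nu_{\zeta_\iota}(f_{C_\iota})\big].$$
Let $p$ be the law of $f_{C_\iota}$. By (2), the last expectation is at most
$$\mathrm E\,s_p(U_\iota)+I(C_\iota;U_\iota)/t.$$
Since $s_p\ge0$ and $\mathcal L(U_\iota)\le2\pi$, we have $\mathrm E\,s_p(U_\iota)\le2\beta$. Finally, $mH(U_\iota)\ge\sum_iH(U_i)$ by concavity, so Lemma A.1 gives
$$m\,I(C_\iota;U_\iota)=mH(U_\iota)-\sum_iH(U_i\mid C_i)\le\frac{mH(U_\iota)-H(U\mid\Gamma)}r\le\frac{\Delta(U)+H(\Gamma)}r.$$
Combining the bounds proves the lemma. ∎

## B Proof of Theorem 3.2

**A non-private summary.** Let $X\sim\mu$, and let $U_1,\dots,U_{v/b^d}$ be its sub-blocks. For every set $R$,
$$\mathrm{DTC}(U_R)\le\sum_i\big[H(U_i)-H(U_i\mid U_{R\setminus\{i\}})\big].$$
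Lemma A.1, with constant $\Gamma$, gives $\mathrm E_R\mathrm{DTC}(U_R)\le\mathrm{TC}_b(\mu)/r$.

For each value of $R$, apply Lemma A.2 to $U_R$, and generate the resulting label $J_R$ from $U_R$ alone. Put $J=(R,J_R)$ and $\nu_j=\mathcal L(X_R\mid J=j)$. Then
$$I(X;J)=\mathrm E_R\,I(U_R;J_R)\le2\,\mathrm{TC}_b(\mu)/r.\tag{6}$$

A function $f$ of sensitivity one changes by at most $Q_\ell b^d$ when one sub-block is changed. Hence
$$\log\nu_j\big(e^{t(f-\nu_j(f))}\big)\le t^2Q_\ell^2b^dv/4.$$
The score $s_p(\cdot,j)$ itself has sensitivity one. By Jensen's inequality,
$$\mathrm E\,s_p(X,J)\le\mathrm E\|X-X_R\|+\mathrm E\,s_p(X_R,J)\le r\mu(|\cdot|)+\frac{tQ_\ell^2b^dv}4+\frac{\log2}t.\tag{7}$$

**A private summary for known $p$.** The exponential mechanism
$$W_p(j\mid x)\propto P(J=j)\exp\big(-\epsilon's_p(x,j)/2\big)$$
is $\epsilon'$-DP. By the Gibbs variational principle, $W_p(\cdot\mid x)$ minimizes
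$$w(s_p(x,\cdot))+\frac2{\epsilon'}\mathrm{KL}(w\,\|\,\mathcal L(J))$$
over laws $w$. Compare it with $w=\mathcal L(J\mid X=x)$ and average over $x$. This gives
$$\sum_{x,j}\mu(x)W_p(j\mid x)s_p(x,j)\le\mathrm E\,s_p(X,J)+\frac2{\epsilon'}I(X;J).$$
By (6) and (7), $W_p$ satisfies (4) for this particular $p$.

**One summary for all $p$.** The laws $\nu_j$ do not depend on $p$. The $\epsilon'$-DP mechanisms from $\mathcal A_\ell$ to the range of $J$ form a compact convex set, and the finitely supported laws $p$ form a convex set. The left side of (4) is continuous and linear in $W$, and concave in $p$. Under these conditions the minimax theorem of Fan (1953) gives $\min_W\sup_p=\sup_p\min_W$. A minimizing $W$ satisfies (4) for all $p$. ∎

## C Proof of Theorem 3.4

**Privacy.** Inserting one point changes at most one block, and changes it by at most one in $\|\cdot\|$. The histogram therefore has $L^1$ sensitivity at most $2$, and $\tilde N$ is $\epsilon/2$-DP. Since $\epsilon_{\ell+1}\le\epsilon_\ell/8$ and $\epsilon_\ell\le1/4$,
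$$\sum_\ell\epsilon_\ell\le\epsilon/2,\qquad\sum_{\ell'>\ell}\epsilon_{\ell'}\le r_\ell^2t_\ell.\tag{8}$$
Given $\tilde N$, the summaries are thus jointly $\epsilon/2$-DP. Adaptive composition and post-processing show that $\mathcal M_n$ is $\epsilon$-DP.

For the utility claim, fix a level $\ell$ and let $n\to\infty$. We have $k\to\infty$, $v\le a\le\log n$ and $mv/n^d\to1$. Every pattern in $\mathcal A_L$ has at most $Q_Lv\le a$ points.

**Step 1: the histogram.** Let $T=N/m$, and let $\mathcal G$ be the $\sigma$-field generated by $N$ and the Laplace noise. Given $\mathcal G$, the array $X=(X_i)$ has its conditional law given $N$, and its average marginal is $T$.

Let $G$ be the event that every noise variable has absolute value at most $\sqrt m$. Then $P(G^c)\le ae^{-\epsilon\sqrt m/4}$. On $G$, the unnormalized weight of $x$ lies between $N(x)$ and $N(x)+3\sqrt m$. Hence, for some law $T'$,
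$$\hat\mu=(1-\gamma)T+\gamma T',\qquad0\le\gamma\le3a/\sqrt m.\tag{9}$$
In particular, $T\le2\hat\mu$ on $G$ for large $n$.

Let $\hat\pi$ be the joint law of a block drawn from $\hat\mu$ and all its summaries. Redrawing the block from its posterior leaves $\hat\pi$ invariant. Writing $Z_i=(Z_{i1},\dots,Z_{iL})$, we obtain, conditionally on $\mathcal G$ and on $G$,
$$\bar{\mathcal L}\big((X_i,Z_i)_i\big)\le2\hat\pi,\qquad\bar{\mathcal L}\big((Y_i,Z_i)_i\big)\le2\hat\pi.\tag{10}$$

Let $g$ be nondecreasing with $0\le g(j)\le2j^2$, and put $\bar g(x)=\sum_zg(|x|_z)$. We have $\bar g\le2a^2$ on $\mathcal A_L$, and $\mathrm E\,mT(\bar g)\le n^d\,\mathrm Eg(|\mathbf X|_0)$. Both $a^3/\sqrt m$ and $a^2P(G^c)$ tend to zero. So (9) and (10) give
$$\mathrm E[\mathbf 1_G\,m\hat\mu(\bar g)]\le n^d\,\mathrm Eg(|\mathbf X|_0)+o(n^d),\qquad\mathrm E\,\bar g(Y)\le2n^d\,\mathrm Eg(|\mathbf X|_0)+o(n^d).\tag{11}$$

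**Step 2: entropy.** Let $h(b)=b^{-d}H(q_\ell D_b)$. By stationarity and subadditivity, $h(b)$ converges to $h=\inf_bh(b)$.

Put $\xi=(q_\ell X_i)_i$, and let $T_\ell$ be the image of $T$ under $q_\ell$. Let $\Delta_\ell\ge0$ be the value of $\Delta(\xi)$ under the conditional law given $\mathcal G$. The blocks fill a cube, and $N$ takes at most $(m+1)^a$ values. Hence
$$m\,\mathrm EH(T_\ell)-\mathrm E\Delta_\ell=H(\xi\mid N)\ge mvh-a\log(m+1).\tag{12}$$
Concavity gives $\mathrm EH(T_\ell)\le vh(k)$. Therefore
$$\mathrm E\Delta_\ell\le mv(h(k)-h)+a\log(m+1)=o(n^d).\tag{13}$$

Fix a power of two $b$. By (12), $\mathrm EH(T_\ell)\ge vh-o(1)$. Applying concavity to each sub-block marginal, we get
$$\mathrm E\,\mathrm{TC}_b(T_\ell)\le v(h(b)-h)+o(1).$$
On $G$, (9) shows that corresponding entropies of $\mu_\ell$ and $T_\ell$ differ by at most $\gamma\log a+H(\mathrm{Bernoulli}(\gamma))$. The total correlation involves at most $v+1\le2\log n$ entropies, so the sum of these differences tends to zero uniformly. Thus
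$$\mathrm E[\mathbf 1_G\,\mathrm{TC}_b(\mu_\ell)]\le v(h(b)-h)+o(1).\tag{14}$$

**Step 3: the selected scales.** We claim that, for each fixed $\ell$, the variables $1/\epsilon_\ell$, $b_\ell$ and $1/t_\ell$ are bounded in probability as $n\to\infty$.

The budget $\epsilon_1$ is constant. Suppose that $1/\epsilon_\ell$ is bounded in probability. For $\theta>0$ and a power of two $b$, (14) and Markov's inequality give
$$\limsup_nP(b_\ell>b)\le\limsup_nP(r_\ell^2\epsilon_\ell<\theta)+\frac{h(b)-h}\theta.$$
Choose $\theta$ small and then $b$ large. This shows that $b_\ell$ is bounded in probability. So are $1/t_\ell$ and $1/\epsilon_{\ell+1}$, by their definitions, and the claim follows by induction.

**Step 4: comparison through the summaries.** In this step we condition on $\mathcal G$ and work on $G$. Consider the two arrays
$$U=\big((q_\ell X_i,Z_{i\ell})\big)_i,\qquad U'=\big((q_\ell Y_i,Z_{i\ell})\big)_i.$$
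By (10), both satisfy the marginal condition of Lemma A.3 at level $\ell$.

Put $V_i=(q_\ell X_i,(Z_{i\ell'})_{\ell'>\ell})$. The summaries of level at most $\ell$ are generated from $q_\ell X_i$ alone, and $Y_i$ is generated from $Z_i$ alone. So each of $U$ and $U'$ is obtained from $V$ by applying one channel independently to every coordinate. Hence $\Delta(U)$ and $\Delta(U')$ are at most $\Delta(V)$.

Let $w_0$ be the joint law of the summaries of level above $\ell$ when the block is empty. By (8), their law given $X_i$ has divergence at most $r_\ell^2t_\ell|X_i|$ from $w_0$. Use $T_\ell\otimes w_0$ as the reference law in (1). The chain rule and convexity of relative entropy give
$$\Delta(V)\le\Delta_\ell+r_\ell^2t_\ell\,mT(|\cdot|)\le\Delta_\ell+2r_\ell^2t_\ell\,m\hat\mu(|\cdot|).$$

By the choice of $b_\ell$ and $t_\ell$, we may take
$$\beta=r_\ell\big(\hat\mu(|\cdot|)+5v\big)+1/t_\ell$$
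in Lemma A.3. Lipschitz statistics have sensitivity one. The two arrays have the same summaries, so the lemma compares $F(q_\ell X)$ and $F(q_\ell Y)$ with the same value of $\Psi_F$. The triangle inequality yields
$$\mathrm E\Big[\max_{F\in\mathcal F_n}|F(q_\ell X)-F(q_\ell Y)|\ \Big|\ \mathcal G\Big]\le r_\ell m\big(12\hat\mu(|\cdot|)+20v\big)+\Lambda_n,\tag{15}$$
where
$$\Lambda_n=\frac{2\big(2m+\Delta_\ell+\log(2|\mathcal F_n|)\big)}{r_\ell t_\ell}.$$

**Step 5: the limit.** We have $m=o(n^d)$. By (13) and Step 3, $\Lambda_n/n^d\to0$ in probability. The left side of (15) is always at most $Q_\ell n^d$. We may therefore replace $\Lambda_n$ by $\min(\Lambda_n,Q_\ell n^d)$, and the event $G^c$ contributes $o(n^d)$. Bounded convergence and (11) give
$$\limsup_nn^{-d}\,\mathrm E\max_{F\in\mathcal F_n}|F(q_\ell X)-F(q_\ell Y)|\le2^{-\ell}(12\lambda+20).$$
By (3) and (11),
$$\mathrm E\rho(D_n,q_\ell X)\le n^d\,\mathrm Eg_\ell(|\mathbf X|_0)+\lambda(n^d-mv),$$
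$$\mathrm E\rho(Y,q_\ell Y)\le2n^d\,\mathrm Eg_\ell(|\mathbf X|_0)+o(n^d).$$
Consequently,
$$\limsup_n\mathrm{Err}_n(\mathcal M_n,\mathcal F_n)\le2^{-\ell}(12\lambda+20)+3\,\mathrm Eg_\ell(|\mathbf X|_0).$$
The left side does not depend on $\ell$. The right side tends to zero as $\ell\to\infty$, because $\lambda<\infty$. ∎

### C.1 Proof of Corollary 3.5

(i) Patterns form a separable metric space under $\rho$, and both laws have finite first moments. By Kantorovich–Rubinstein duality, the infimum of the coupling costs is the supremum of $\mathrm EF(Y)-\mathrm EF(D_n)$ over Lipschitz statistics. Apply Theorem 3.4 to statistics $F_n$ that come within one of this supremum.

(ii) First let $\varphi$ be Lipschitz with compact support. Let $\Phi_\varphi(x)$ be the sum of $\varphi(u-u')$ over ordered pairs of points of $x$. Constants denoted by $c$ depend only on $\varphi$ and $d$.

On patterns with at most $K\ge1$ points per cell, each point occurs in at most $cK$ nonzero terms. Comparing terms along an optimal matching shows that $\Phi_\varphi$ is $cK$-Lipschitz for $\rho$ on these patterns. Extend this restriction to a $cK$-Lipschitz function $F$ on all patterns.

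Put $g(j)=j^2\mathbf 1\{j>K\}$, and let $x^K$ be $x$ with all cells of more than $K$ points emptied. Then $|F(x)-F(x^K)|\le c\,\bar g(x)$. Also $|\Phi_\varphi(x)-\Phi_\varphi(x^K)|\le c\,\bar g(x)$, because $jj'\le g(j)+g(j')$ whenever $\max(j,j')>K$. Thus $|\Phi_\varphi-F|\le c\,\bar g$. Theorem 3.4 and (11) give
$$\limsup_nn^{-d}\,\mathrm E|\Phi_\varphi(Y)-\Phi_\varphi(D_n)|\le c\,\mathrm Eg(|\mathbf X|_0),$$
which tends to zero as $K\to\infty$.

Now choose such functions with $0\le\varphi_-\le\mathbf 1\{|u|\le r_0\}\le\varphi_+\le1$ that agree outside the shell $||u|-r_0|\le\eta$. Then
$$|\Phi(Y)-\Phi(D_n)|\le\sum_\pm|\Phi_{\varphi_\pm}(Y)-\Phi_{\varphi_\pm}(D_n)|+\Phi_{\varphi_+-\varphi_-}(D_n).$$
The mean of the last term, divided by $n^d$, is at most the mean number of pairs of $\mathbf X$ with first point in $S_1$ and difference in the shell. This tends to zero with $\eta$, by dominated convergence. ∎

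## D Proof of Theorem 3.6

Throughout, $Y$ is the output of the synthesizer under consideration.

**Part (a).** Let $\mathcal H$ be the set of patterns whose points are at least $h_0$ apart. Take $F_1(x)=|x|$ and $F_2(x)=\rho(x,\mathcal H)$, so that $F_2(D_n)=0$.

Divide each cell into $K$ cubes of diameter at most $h_0/2$. Two points in one such cube cannot both be matched at distance less than $h_0/4$ to a pattern in $\mathcal H$. Hence
$$F_2(Y)\ge\min(1,h_0/4)\sum_{\text{cubes }B}(|Y\cap B|-1)^+.$$
For a Poisson variable $P_\theta$ of mean $\theta$, the function $\psi(\theta)=\mathrm E(P_\theta-1)^+=\theta-1+e^{-\theta}$ is convex and increasing. If $\mathrm E|Y|\ge\lambda n^d/2$, Jensen's inequality gives
$$n^{-d}\,\mathrm EF_2(Y)\ge\min(1,h_0/4)\,K\,\psi\big(\lambda/(2K)\big)>0.$$
Otherwise the error on $F_1$ is at least $\lambda/2$.

**Encoding signs.** Put $\sigma=\min(\alpha/2,1/4)$. Let $u_\pm$ be the center of $S_1$ shifted by $\pm\sigma$ along the first axis. A sign array $\eta$ defines the pattern $x(\eta)=\{z+u_{\eta(z)}\}$. Flipping one sign gives an $\alpha$-neighbor. Put
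$$\varphi_z(x)=\sum_{u\in x}(\sigma-|u-z-u_+|)^+.$$
Then $\varphi_z(x(\eta))$ equals $\sigma$ if $\eta(z)=+1$, and $0$ otherwise. Decode $Y$ by setting $\hat\eta(z)=+1$ exactly when $\varphi_z(Y)\ge\sigma/2$.

For a set $A$ of cells and signs $s\in\{\pm1\}^A$, the statistic $F_s=\sum_{z\in A}s_z\varphi_z$ is Lipschitz, because the tent functions have disjoint supports. Therefore, for every sign array $\eta$ on the window,
$$\rho(Y,x(\eta))\ge\max_s|F_s(Y)-F_s(x(\eta))|\ge\frac\sigma2\,\#\{z\in A:\hat\eta(z)\ne\eta(z)\}.\tag{16}$$

**Part (b).** Let $\eta$ have independent uniform signs, and take the family $\{F_s\}$ with $|A|=\lfloor gn^d\rfloor$. Condition on all signs except $\eta(z)$. The two decoding error probabilities $e_\pm$ satisfy $1-e_\pm\le e^\epsilon e_\mp+\delta$. Hence
$$P(\hat\eta(z)\ne\eta(z))\ge\frac{1-\delta}{1+e^\epsilon},\tag{17}$$
and (16) proves the claim.

**Part (c).** We use a random generalized Morse array (Keane, 1968). Flipping one sign changes the output law by at most $\kappa_n=e^{\epsilon_n}-1+\delta_n$ in total variation. Choose $n_0=1$ and $n_j=M_jn_{j-1}$, with integers $M_j\ge2$ so large that
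$$n_{j-1}^d\kappa_{n_j}\to0,\qquad M_j^{-d}\log n_j\to0.$$

Let $\omega$ be Haar distributed on the inverse limit of the groups $(\mathbb Z/n_j\mathbb Z)^d$. Its $j$th digit is
$$[\omega]_j=\lfloor(\omega\bmod n_j)/n_{j-1}\rfloor\in\{0,\dots,M_j-1\}^d.$$
Given sign tables $\theta_j:\{0,\dots,M_j-1\}^d\to\{\pm1\}$ and an independent uniform sign $\eta_0$, define
$$\eta(z)=\eta_0\prod_j\theta_j([\omega+z]_j)\,\theta_j([\omega]_j).$$
Almost surely, adding $z$ changes only finitely many digits, so all but finitely many factors equal one. Shifting $\eta$ by $z'$ replaces $(\omega,\eta_0)$ by $(\omega+z',\eta(z'))$, which has the same law. Thus $x(\eta)$ is stationary for every choice of the tables.

On the window of side $n_j$, we can write
$$\eta(z)=\tau(z)\prod_{i\le j}\theta_i([o+z]_i),\qquad o=\omega\bmod n_j.$$
Here $\tau$ is constant on each of the at most $2^d$ boxes determined by which coordinates of $o+z$ reach $n_j$. Let $\mathcal E_j$ be the set of all arrays of this form. It is closed under negation and is indexed by at most $K_j=2^{2^d}n_j^d$ pairs $(o,\tau)$.

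Take
$$F_{n_j}(y)=\min_{e\in\mathcal E_j}\rho(y,x(e)),\qquad\chi_j=\max_{e\in\mathcal E_j}n_j^{-d}\sum_z\hat\eta(z)e(z)\in[0,1],$$
and let $F_n=0$ for all other $n$. Then $F_{n_j}(D_{n_j})=0$, while (16) gives
$$F_{n_j}(Y)\ge\tfrac14\sigma n_j^d(1-\chi_j).\tag{18}$$

Now draw all table entries independently and uniformly, and condition on the tables other than $\theta_j$. Because $\eta_0$ is uniform, $(o,\tau)$ is independent of $\theta_j$. Given $(o,\tau)$, each entry of $\theta_j$ controls exactly $n_{j-1}^d$ signs in the window.

The mutual information between a uniform bit and an output is at most the total variation distance between the two conditional output laws. Since the entries of $\theta_j$ are independent,
$$I(\theta_j;\hat\eta)\le\sum_uI\big(\theta_j(u);\hat\eta\mid o,\tau,(\theta_j(u'))_{u'\ne u}\big)\le M_j^dn_{j-1}^d\kappa_{n_j}.$$

For a fixed value of $\hat\eta$, each correlation in the definition of $\chi_j$ has the form $\sum_uc_u\theta_j(u)$ with $|c_u|\le M_j^{-d}$. The average of $e^{s\chi_j}$ over a uniform $\theta_j$ is therefore at most $K_j\exp(s^2/(2M_j^d))$. Apply (2) with $C=\theta_j$ and $U=\hat\eta$, and optimize over $s>0$:
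$$\mathrm E\chi_j\le\Big(2n_{j-1}^d\kappa_{n_j}+2M_j^{-d}\log K_j\Big)^{1/2}\longrightarrow0.$$
By Fatou's lemma, some fixed choice of tables has $\liminf_j\mathrm E[\chi_j\mid\theta]=0$. For this process, (18) gives $\limsup_n\mathrm{Err}_n\ge\sigma/4$. ∎

**Remark D.1.** Fix $n$ and a synthesizer that is $(\epsilon,\delta)$-DP under the $\alpha$-neighborhood. Extend a uniformly random sign array of side $n$ periodically, and shift it uniformly. For each fixed array this gives a stationary process with at most $n^d$ possible patterns $x$ in the window. Let $\mathcal F$ consist of the corresponding statistics $\rho(\cdot,x)$. Its error is at least $n^{-d}\mathrm E\rho(Y,D_n)$. By (16) and (17), the average of this error over arrays is at least $\sigma(1-\delta)/(2+2e^\epsilon)$. Hence no private synthesizer attains the conclusion of Theorem 3.4 uniformly over stationary processes.
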